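# False Evidence from Wholly Robust Bayes Factors on Normal Data, and a Remedy Valid for Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Super heavy-tailed errors make Bayesian linear regression wholly robust against outliers, Bayes factors included. The price on normal data is usually described as a small loss of efficiency. We ask what the price is for hypothesis testing, and find that it can be consistency. For the log-Pareto-tailed normal, Student and Laplace models, among others, the Bayes factor for a one-way analysis of variance with many groups diverges exponentially on pure normal noise. With super heavy tails, divergence can occur even for a single covariate, however slowly the number of nuisance coefficients grows. The posterior then abandons the true coefficient although least squares is consistent. We also give a remedy, which consists in smoothing the error density and tilting the prior on the scale. The resulting Bayes factor is scale invariant and wholly robust. Its expectation under the normal null hypothesis is at most one plus an exponentially small term, uniformly over designs and over priors on the tested coefficients.

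## 1 Introduction

Under the normal linear model, Bayes factors come with a simple guarantee. If the common coefficients and the scale have the usual prior $1/\sigma$, and the standardised effects have a proper prior, the Bayes factor has expectation one under the null hypothesis (Berger et al., 1998; Lindon et al., 2022). It is thus an e-value (Grünwald et al., 2024), and exceeds $x$ with probability at most $1/x$. No condition on the design or the dimension is needed.

The normal model is sensitive to outliers, which has led to heavy-tailed replacements such as the Student (West, 1984). Building on Desgagné (2015), Gagnon, Desgagné and Bédard (2020), hereafter GDB, proved that log-regularly varying distributions (LRVD) give whole robustness: remote outliers disappear from the posterior and from Bayes factors. They recommended the log-Pareto-tailed normal (LPTN), including for analysis of variance (ANOVA) and variable selection. They measured its cost on normal data by a *premium*, the relative increase in estimation error over ordinary least squares (OLS). Robustness has since been proved under other priors (Hamura et al., 2022; Gagnon, 2025).

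What is known about the cost is reassuring, but concerns a fixed dimension. Gagnon and Hayashi (2023) proved consistency and asymptotic normality for the Student model on normal data. Gagnon and Desgagné (2024) did so for a generalised posterior based on Tukey's biweight. Rossell and Rubio (2018) showed, for two-piece normal and Laplace errors, that misspecified Bayes factors discard spurious covariates at the usual rates. In growing dimension, Grünwald and van Ommen (2017) found empirically that the *normal* model can select spurious covariates on heteroscedastic data. They traced this to mixtures of the model fitting better than any of its members.

Our objective is to determine whether a *robust* Bayes factor can be trusted on perfectly normal data. We proceed in three steps.

The first step shows that the mechanism of Grünwald and van Ommen is always present. A robust model with an estimated scale reads normal noise as overdispersed, by an amount equal to its excess asymptotic variance. As a consequence, it finds group effects in a balanced ANOVA that has none.

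The second step shows that the problem is not confined to tests of many coefficients. With LRVD errors, we construct designs in which one irrelevant covariate receives unbounded support. The example is in the spirit of Neyman and Scott (1948) and Diaconis and Freedman (1986), but the nuisance dimension may grow arbitrarily slowly, and every leverage is at most $1/2$.

The third step restores the guarantee of the normal model, up to an explicit error, without giving up whole robustness. The bound is nonasymptotic and does not depend on the design.

The model and the two inconsistency theorems are presented in Section 2, and the remedy in Section 3. Section 4 concludes and Section 5 contains the proofs.

## 2 False Evidence in Robust Linear Regression

Throughout, $f$ is a strictly positive, even density that is nonincreasing on $[0,\infty)$. We assume that $\log f$ is Lipschitz and that $zf(z)$ is unimodal on $(0,\infty)$. The LPTN, Student, Laplace and logistic densities qualify. Monotonicity implies that $|z|f(z)\le 1/2$ and that $|z|f(z)\to0$ as $|z|\to\infty$.

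We write $f_\sigma(z):=f(z/\sigma)/\sigma$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $Z,Z_1,Z_2,\ldots$ are independent standard normal variables.

A density with tails like $|z|^{-1}(\log|z|)^{-\theta}$, $\theta>1$, is a LRVD. Every LRVD satisfies (GDB, Proposition 2.2)

$$f_\sigma(z-\mu)/f(z)\to1\quad\text{as }|z|\to\infty,\qquad \mu\in\mathbb R,\ \sigma>0.\tag{2.1}$$

### 2.1 Linear Regression Model

**(i)** The model is

$$\mathbf Y=X\beta+\sigma U\gamma+\sigma\varepsilon,$$

where $\varepsilon_1,\ldots,\varepsilon_n$ are independent with density $f$. The $n\times p$ matrix $X$ has rank $p<n$. The $n\times q$ matrix $U$ is arbitrary and holds the covariates under test.

**(ii)** The prior on $(\beta,\sigma)$ is proportional to $\sigma^{a-1}$, with $0\le a<n-p$. The two priors used by GDB correspond to $a=0$ and $a=1$. We test $H_0:\gamma=0$ against $H_1:\gamma\sim Q$, where $Q$ is a probability measure.

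The marginal density under $H_1$ is

$$m_Q(\mathbf y):=\iiint\prod_{i=1}^n f_\sigma(y_i-\mathbf x_i^T\beta-\sigma\mathbf u_i^T\gamma)\,\sigma^{a-1}\,d\beta\,d\sigma\,Q(d\gamma).\tag{2.2}$$

Writing $m_0$ for the case $Q=\delta_0$, the Bayes factor is $\mathrm{BF}:=m_Q/m_0$. Both marginals are finite almost everywhere, and BF is unchanged when $\mathbf y$ is replaced by $s\mathbf y+X\mathbf b$ with $s>0$ (Section 5.1).

By the *normal null* we mean that $\mathbf Y\sim\mathcal N(X\beta_0,\sigma_0^2I)$. By invariance, we may take $\beta_0=0$ and $\sigma_0=1$.

### 2.2 The Premium as Overdispersion

Let $\Lambda(\sigma):=\mathbb E\log f_\sigma(Z)$.

**Proposition 2.1.**

**(i)** *The function $\Lambda$ has a unique maximiser $\sigma^*$.*

**(ii)** *Let $g:=f_{\sigma^*}$ and $\psi:=-g'/g$. Then $\mathbb E[Z\psi(Z)]=1$ and*

$$\Delta:=\mathbb E[\psi(Z)^2]-1=\mathbb E[(\psi(Z)-Z)^2]>0.$$

**(iii)** *For each integer $r\ge1$, as $t\to0$,*

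$$\mathbb E\log\int\prod_{j=1}^r\frac{g(Z_j-tw)}{g(Z_j)}\,\varphi(w)\,dw=\frac{r\Delta}{2}\,t^2+o(t^2).$$

*Proof.* See Section 5.2.

This proposition is elementary. Part (iii) is a form of the link between neglected heterogeneity and the information matrix equality (Chesher, 1984), and part (ii) fixes its sign on normal data.

In the usual sandwich formula, the expected curvature is $\mathbb E[Z\psi(Z)]=1$ and the variance of the score is $1+\Delta$. The efficiency relative to OLS is therefore $1/(1+\Delta)$, which corresponds to a premium of $\sqrt{1+\Delta}-1$. Part (iii) says that adding small random effects improves the fit at a rate set by the same $\Delta$.

### 2.3 Inconsistency of the Bayes Factor

Consider first the one-way layout with $G$ groups of fixed size $r$. Here $X$ is a column of ones and $U$ holds the group indicators. Under $Q$, the effects are independent $\mathcal N(0,t^2)$ given $t$, and $t$ has a fixed distribution $\Pi$.

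**Theorem 2.1.** *If*

**(i)** $\Pi((0,\epsilon))>0$ *for every $\epsilon>0$,*

**(ii)** $a=o(n)$,

*then, under the normal null,*

$$\liminf_{G\to\infty}n^{-1}\log\mathrm{BF}>0\quad\text{almost surely}.$$

*Proof.* See Section 5.3.

Condition (i) holds for half-Cauchy priors on $t$, and for inverse-gamma priors on $t^2$ such as the defaults of Rouder et al. (2012).

**Remark 2.1.** For large $r$, a quadratic approximation of the log-likelihood suggests that each group adds about $\{\Delta-\log(1+\Delta)\}/2$ to $\log\mathrm{BF}$. This is $0.003$ at 90% efficiency, and $0.06$ for the Laplace, where $\Delta=\pi/2-1$. These figures are heuristic and are not used below.

We now turn to a single covariate, so that $q=1$.

**Theorem 2.2.** *Let $p_n\to\infty$ arbitrarily slowly. If*

**(i)** *$f$ satisfies (2.1), as every LRVD does,*

**(ii)** *$Q$ is a fixed distribution with a continuous density, and $a=o(n)$,*

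*then there exist $\epsilon_0>0$ and, for large $n$, deterministic designs $(X,U)$ with $p\le p_n$ such that, under the normal null:*

**(a)** *every leverage of $(X,U)$ is at most $1/2$, and the variance of the OLS estimator of the coefficient of $U$ tends to $0$;*

**(b)** $\mathrm{BF}\to\infty$ *in probability;*

**(c)** $\mathbb P(|\gamma|\le\epsilon_0\mid\mathbf Y,H_1)\to0$ *in probability.*

*Proof.* See Section 5.4.

Result (a) says that the data determine the coefficient, and determine that it is zero. Results (b) and (c) say that the robust analysis becomes certain of the opposite. The theorem applies to the LPTN for every value of its tuning parameter.

The idea is as follows. By Proposition 2.1, the model gains from adding small shifts to a group of observations. We arrange the design so that any one of many nuisance coefficients supplies such shifts when it is very large. Super heavy tails make this affordable: the model only has to declare two clean observations to be outliers. The large coefficient also displaces the observations that measure $\gamma$, and a nonzero $\gamma$ is the cheapest way to compensate.

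## 3 Safe and Wholly Robust Bayes Factors

### 3.1 A Smooth LPTN Distribution

The first ingredient of the remedy is the condition

$$f/\varphi\ \text{ is log-convex.}\tag{3.1}$$

It says that the slope of $-f'/f$ never exceeds one. The LPTN of GDB fails it, because its score jumps upwards where the tails begin. The jump can be removed within the original family of Desgagné (2015). Choose $\tau>1$ such that $\theta:=(\tau^2-1)\log\tau>1$, and set

$$f(z):=\begin{cases}c\,\varphi(z),&|z|\le\tau,\\[2pt] c\,\varphi(\tau)\dfrac{\tau}{|z|}\left(\dfrac{\log\tau}{\log|z|}\right)^{\theta},&|z|>\tau,\end{cases}\qquad \frac1c=2\Phi(\tau)-1+\frac{2\varphi(\tau)\tau\log\tau}{\theta-1}.\tag{3.2}$$

The score equals $z$ on $[0,\tau]$ and $(1+\theta/\log z)/z$ beyond. It is continuous at $\tau$ and decreasing afterwards. Hence (3.2) is a LRVD that satisfies (3.1) and our standing assumptions. For $\tau=3$, we have $\theta\approx8.79$ and $1/c\approx1.00105$.

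### 3.2 Validity for Every Design

Theorems 2.1 and 2.2 still apply to (3.2) when $a=o(n)$. The second ingredient is to take $a$ equal to a small fraction of $n$.

**Theorem 3.1.** *Suppose that (3.1) holds, and let $c:=f(0)/\varphi(0)$. For every $X$, $U$ and $Q$, the following results hold under the normal null.*

**(a)** *If both marginals are restricted to $\sigma\ge\underline\sigma$, then $\mathbb E[\mathrm{BF}]\le1$ whenever $\sigma_0\le\underline\sigma$.*

**(b)** *Without any restriction on $\sigma$, for all $\sigma_0>0$ and $0<w\le a<n-p$,*

$$\mathbb E[\mathrm{BF}]\le\frac{1+a^{-1}\sqrt n\;c^{-n}\,e^{-(a-w)^2/(4n)}}{1-e^{-w^2/(4n)}}.$$

**(c)** *If $\alpha>2\sqrt{\log(1/c)}$, there are $C,\kappa>0$, depending only on $\alpha$ and $c$, such that*

$$\mathbb E[\mathrm{BF}]\le1+Ce^{-\kappa n}\qquad\text{whenever }\alpha n\le a<n-p.$$

*Proof.* See Section 5.5.

Result (a) locates the problem: under (3.1), excess false evidence can only come from values of $\sigma$ below the true one. The tilt $\sigma^a$ suppresses those values without requiring $\sigma_0$ to be known. Theorem 2.1 shows that the linear order of $a$ in Result (c) cannot be reduced.

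For (3.2) with $\tau=3$, Result (c) applies as soon as $\alpha\ge0.065$. With $n=10^4$, $a=n/10$ and $w=350$, the bound in Result (b) is below $1.15$. To gauge the cost, note that in the normal model the tilt replaces $n-p$ residual degrees of freedom by $n-p-a$. When $p\ll n$ and $a=0.07n$, this widens credible intervals by about 4%.

**Remark 3.1.** The matrix $U$ may have more than $n$ columns, and $Q$ may be a mixture over subsets of them. By Markov's inequality, Theorem 3.1 therefore controls the total posterior odds of all the models that strictly contain the true one.

### 3.3 Power and Whole Robustness

The remedy still detects real effects and still rejects outliers.

**Proposition 3.1.**

**(i)** *Let $(X,U)$ consist of a growing number of copies of a fixed matrix, let $Q$ be fixed with full support, and let $a/n\to\alpha\in[0,1)$. Suppose that $\mathbf Y\sim\mathcal N(X\beta_0+\sigma_0U\gamma_0,\sigma_0^2I)$, with $U\gamma_0$ outside the column space of $X$. Then $\liminf n^{-1}\log\mathrm{BF}>0$ almost surely.*

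**(ii)** *Let $f$ be a LRVD, let $Q$ have a bounded density, and let $a\ge q$ be an integer. Consider the setting of Theorem 2.1 of GDB: the covariates are continuous, the data are in general position, $k$ responses $\mathbf y_k$ are fixed, and the others are nonconstant affine functions of $\omega$. If*

$$k\ge n/2+p+q-1/2+a,$$

*then $\mathrm{BF}(\mathbf y_n)\to\mathrm{BF}(\mathbf y_k)$ as $\omega\to\infty$, with the same $a$ on both sides.*

*Proof.* See Section 5.6.

When the nonoutliers follow the normal null, the limit in (ii) obeys Theorem 3.1 with $n$ replaced by $k$.

## 4 Conclusion

A small premium in estimation does not imply a small premium in testing. With the usual priors, a robust model converts its loss of efficiency into evidence for effects that do not exist. This happens in a balanced ANOVA and, with LRVD errors, for a single covariate. A smooth LPTN combined with a tilted prior on the scale removes the problem for every design.

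The results have limits. The designs in Theorem 2.2 are built for the purpose, and we give no rate of divergence for them. Theorem 3.1 covers normal errors, and remote outliers through Proposition 3.1, but not contamination at a moderate distance. Finally, (3.1) is sufficient, and we do not claim that it is necessary.

## 5 Proofs

### 5.1 Preliminaries

Let $d:=n-p$. Let the columns of the $n\times d$ matrix $A$ be an orthonormal basis of $\mathrm{col}(X)^\perp$, and put $\mathbf z:=A^T\mathbf y$. Define

$$h(\mathbf z):=\int_{\mathrm{col}(X)}\prod_{i=1}^n f((A\mathbf z+\mathbf v)_i)\,d\mathbf v,\qquad h_Q(\mathbf z):=\int h(\mathbf z-A^TU\gamma)\,Q(d\gamma).$$

The function $h$ is the density of $A^T\varepsilon$. It is bounded, as one sees by integrating $p$ factors with linearly independent rows and bounding the others by $f(0)$. Integrating over $\beta$ in (2.2) gives

$$m_Q(\mathbf y)=\det(X^TX)^{-1/2}M_Q(\mathbf z),\qquad M_Q(\mathbf z):=\int_0^\infty\sigma^{a-d-1}h_Q(\mathbf z/\sigma)\,d\sigma.\tag{5.1}$$

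The function $M_Q$ is homogeneous of degree $a-d$, which proves the invariance of BF. Its integral over the unit sphere is $\int\|\mathbf z\|^{-a}h_Q(\mathbf z)\,d\mathbf z<\infty$, so it is finite almost everywhere.

For $\mu\ne0$, we have $\mathbb P(|Z+\mu|\le t)<\mathbb P(|Z|\le t)$ for all $t>0$. Since $\log f_\sigma(z)$ is nonconstant and nonincreasing in $|z|$,

$$\mathbb E\log f_\sigma(Z+\mu)<\Lambda(\sigma),\qquad\mu\ne0.\tag{5.2}$$

With a LRVD, the likelihood is unbounded as $\sigma\to0$. The next lemma shows that this does not affect its integral.

**Lemma 5.1.** *Let $X$ consist of $r\to\infty$ copies of a fixed matrix of rank $p$ with rows $\mathbf x_1^T,\ldots,\mathbf x_G^T$. Let $Y_{ij}=\mu_i+Z_{ij}$ for $i\le G$ and $j\le r$, and let $a/n\to\alpha\in[0,1)$. Put*

$$L_n(\beta,\sigma):=\sigma^{a-1}\prod_{i,j}f_\sigma(Y_{ij}-\mathbf x_i^T\beta),\qquad H(\beta,\sigma):=\alpha\log\sigma+\frac1G\sum_i\mathbb E\log f_\sigma(Z+\mu_i-\mathbf x_i^T\beta).$$

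*Almost surely, $n^{-1}\log L_n\to H$ uniformly on compact sets. Moreover, for each $K$ there is a compact $\mathcal C\subset\mathbb R^p\times(0,\infty)$ such that, almost surely, $\int_{\mathcal C^c}L_n\le e^{-Kn}$ for all large $n$.*

*Proof.* The first claim is the uniform law of large numbers. The summands are continuous in the parameters, and bounded on compact sets by a multiple of $1+|Z_{ij}|$.

For the second, set aside $p$ observations with linearly independent rows. Their likelihood integrates over $\beta$ to a constant $D$ that does not depend on $\sigma$. Let $L'$ be the likelihood of the other $n':=n-p$ observations. We consider three areas.

*Area 1: $\sigma>R$.* Here $L'\le(f(0)/\sigma)^{n'}$. The contribution is at most $Df(0)^{n'}R^{a-n'}/(n'-a)$, which is eventually below $e^{-Kn}/3$ if $R>1$ is large.

*Area 2: $\sigma<\epsilon<1$.* Let $\mathcal A_n$ be the event that, for every $\beta$, at least $n'':=\lceil n'/2\rceil$ of the remaining residuals exceed $1/2$ in absolute value. An interval of length one has normal probability below $0.4$. By the Glivenko–Cantelli theorem, $\mathcal A_n$ holds eventually, almost surely.

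Each factor of $L'$ has expectation at most one, because $\varphi\le1$. Summing over the possible sets of $n''$ residuals gives

$$\mathbb E[\mathbf 1_{\mathcal A_n}L']\le2^{n'}f_\sigma(1/2)^{n''}.$$

Now $\sigma^{a-1}\le1/\sigma$ and $\int_0^\infty f_\sigma(1/2)\,d\sigma/\sigma=1$. The expected contribution on $\mathcal A_n$ is thus at most

$$D\,2^{n'}\Big\{\sup_{\sigma<\epsilon}f_\sigma(1/2)\Big\}^{n''-1}.$$

The supremum tends to $0$ with $\epsilon$. For small $\epsilon$, Markov's inequality and the Borel–Cantelli lemma give the bound $e^{-Kn}/3$.

*Area 3: $\epsilon\le\sigma\le R$ and $\max_i|\mathbf x_i^T\beta-\mu_i|>R'>1$.* Eventually, each group has at least $r/2$ remaining observations with $|Z_{ij}|\le1$. The contribution is then at most

$$DR^a\log(R/\epsilon)\,\{f(0)/\epsilon\}^{n'}\{f((R'-1)/R)/f(0)\}^{r/2},$$

which is below $e^{-Kn}/3$ if $R'$ is large. The complement of the three areas is compact. ∎

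In particular, consider the intercept-only model with standard normal data and $a=o(n)$. By (5.2) and Proposition 2.1(i), $H$ has its unique maximum at $(0,\sigma^*)$. Hence, almost surely,

$$n^{-1}\log m_0\to\Lambda(\sigma^*),\quad\text{and the posterior concentrates at }(0,\sigma^*).\tag{5.3}$$

### 5.2 Proof of Proposition 2.1

(i) Write $\Lambda(\sigma)=\mathbb E\log\{|Z/\sigma|f(Z/\sigma)\}-\mathbb E\log|Z|$. The function $|z|f(z)$ is bounded and vanishes at $0$ and at infinity. By Fatou's lemma, $\Lambda(\sigma)\to-\infty$ at both ends, so a maximiser exists.

With $\chi(z):=-zf'(z)/f(z)$, dominated convergence gives $\sigma\Lambda'(\sigma)=\mathbb E\chi(Z/\sigma)-1$. Let $z_0$ be a mode of $zf(z)$. Then $\chi\le1$ on $(0,z_0)$ and $\chi\ge1$ on $(z_0,\infty)$, almost everywhere. The sign of $\Lambda'(\sigma)$ is that of

$$\int_0^\infty\{\chi(z)-1\}\,e^{-\sigma^2(z^2-z_0^2)/2}\,dz,$$

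which is strictly decreasing in $\sigma$. The maximiser is thus unique.

(ii) The equation $\Lambda'(\sigma^*)=0$ reads $\mathbb E[Z\psi(Z)]=1$. Expanding the square gives the formula for $\Delta$. It is positive because $\psi$ is bounded.

(iii) From now on, $L$ is a Lipschitz constant of $\log g$. Let $W$ be an independent standard normal variable, and put

$$V_t:=\sum_{j=1}^r\{\log g(Z_j-tW)-\log g(Z_j)\}.$$

Since $|V_t|\le rL|tW|$, we have, uniformly in $Z_1,\ldots,Z_r$,

$$\log\mathbb E_We^{V_t}=\mathbb E_WV_t+\tfrac12\mathrm{Var}_W(V_t)+O(|t|^3).$$

Almost surely, $V_t/t\to W\sum_j\psi(Z_j)$. As $\psi$ is odd, dominated convergence gives $\mathbb E\,\mathrm{Var}_W(V_t)=r(1+\Delta)t^2+o(t^2)$.

The function $\lambda(u):=\mathbb E\log g(Z-u)$ is smooth and even. Its second derivative $-\mathbb E[Z\psi(Z-u)]$ is bounded and equals $-1$ at $u=0$. Hence $\mathbb EV_t=-rt^2/2+o(t^2)$, and the result follows. ∎

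### 5.3 Proof of Theorem 2.1

Given the intercept $\mu$ and the values of $\sigma$ and $t$, group $i$ contributes the log-likelihood

$$\lambda_i(\mu,\sigma,t):=\log\int\prod_{j=1}^rf_\sigma(Y_{ij}-\mu-\sigma tw)\,\varphi(w)\,dw.$$

By Proposition 2.1(iii), there is a small $t_0>0$ in the support of $\Pi$ such that $\mathbb E\lambda_1(0,\sigma^*,t_0)>r\Lambda(\sigma^*)$.

The function $\lambda_i$ is continuous. On compact sets, $|\lambda_i|$ is bounded by a multiple of $1+\sum_j|Y_{ij}|$, using $f\le f(0)$ from above and Jensen's inequality from below. By the uniform law of large numbers, there are $\epsilon>0$ and a compact neighbourhood of $(0,\sigma^*,t_0)$ on which, eventually,

$$\sum_{i=1}^G\lambda_i\ge n\{\Lambda(\sigma^*)+\epsilon\}.$$

This neighbourhood has prior mass $e^{o(n)}$. Thus $\liminf n^{-1}\log m_Q\ge\Lambda(\sigma^*)+\epsilon$, and (5.3) concludes the proof. ∎

### 5.4 Proof of Theorem 2.2

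Fix $\gamma_1\ne0$ at which the density of $Q$ is positive. Let $Q':=\delta_0+Q|_{[-\epsilon_0,\epsilon_0]}$, with $\epsilon_0$ chosen in Step 5. Since

$$m_{Q'}/m_Q=1/\mathrm{BF}+\mathbb P(|\gamma|\le\epsilon_0\mid\mathbf Y,H_1),$$

Results (b) and (c) amount to $m_{Q'}/m_Q\to0$ in probability. We build designs indexed by $(J,N,n)$ and take the limits in $n$, $N$ and $J$, in that order.

**Step 1: the best location mixture.** The map $\nu\mapsto\mathbb E\log(g*\nu)(Z)$ is upper semicontinuous, by Fatou's lemma, on the vaguely compact set of subprobability measures. It therefore has a maximiser $\nu^*$, which necessarily has mass one. Put $\bar g:=g*\nu^*$, and note that $\log\bar g$ is $L$-Lipschitz. Proposition 2.1(iii) with $r=1$ gives

$$\kappa_0:=\mathbb E\log\{\bar g(Z)/g(Z)\}>0.$$

Differentiating in the direction of a point mass, as in Lindsay (1983), gives

$$\mathbb E\{g(Z-w)/\bar g(Z)\}\le1\qquad\text{for all }w\in\mathbb R.\tag{5.4}$$

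The left side integrates to one under $\nu^*$, so it equals one $\nu^*$-almost everywhere. It also tends to $0$ as $|w|\to\infty$, by dominated convergence. Hence $\nu^*$ is supported in some interval $[-B,B]$ with $B\ge1$.

For each $J$, weak approximation and bounded convergence provide a measure $\nu_J$, uniform on a finite list of points of $[-B,B]$, such that

$$\mathbb E\,\big|\log\{(g*\nu_J)(Z)/\bar g(Z)\}\big|\le1/J.\tag{5.5}$$

Let $\mathcal V$ be the list of all $J$-tuples $v=(v_1,\ldots,v_J)$ of these points.

**Step 2: the design.** The nuisance coefficients are an intercept $\mu$ and $b_{v,j}$ for $v\in\mathcal V$ and $j\le N$. With $s_N$ defined in Step 4, put

$$W_v:=s_N^{-1}\sum_{j=1}^Nb_{v,j},\qquad T:=\sum_vW_v,\qquad S_i:=\sum_vv_iW_v,\qquad u:=\frac{J^2}{\sigma^*\gamma_1}.$$

The observations and their locations, which are linear in the coefficients, are as follows.

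| Type | Observations | Location |
|---|---|---|
| Pairs | two for each $(v,j)$ | $\mu+b_{v,j}$ |
| Probes | $\xi_1,\ldots,\xi_J$ | $\mu+S_i$ |
| Tests | $\zeta_1,\zeta_2$ | $\mu-J^2T+\sigma u\gamma$ |
| Bulk | all the others | $\mu$ |

The design has full rank. Under the normal null, all observations are independent standard normal variables.

**Step 3: the limit $n\to\infty$.** For $\tilde Q\in\{Q,Q'\}$, let $F_{\tilde Q}(\mu,\sigma)$ be the likelihood of the observations outside the bulk, integrated over $\mathbf b$ and $\tilde Q$. Then

$$m_{\tilde Q}=m_{\rm bulk}\int F_{\tilde Q}\,d\Pi_n,$$

where $m_{\rm bulk}$ and $\Pi_n$ are the marginal and the posterior based on the bulk alone.

Substitute $b_{v,j}=Y_{v,j}-\mu-\sigma e_{v,j}$, where $Y_{v,j}$ is the first member of the pair. This expresses $F_{\tilde Q}$ as an integral of the product of the remaining factors $f_\sigma(\cdot)$, over independent $e_{v,j}\sim f$ and over $\tilde Q$. It follows that $F_{\tilde Q}$ is continuous. Since $\varphi\le1$, it also follows that $\mathbb EF_{\tilde Q}(\mu,\sigma)\le\tilde Q(\mathbb R)\le2$ for all $(\mu,\sigma)$.

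For any neighbourhood $\mathcal O$ of $(0,\sigma^*)$, the conditional expectation of $\int_{\mathcal O^c}F_{\tilde Q}\,d\Pi_n$ given the bulk is thus at most $2\Pi_n(\mathcal O^c)$. This tends to $0$ by (5.3). Hence, in probability,

$$\frac{m_{Q'}}{m_Q}\to\frac{F_{Q'}(0,\sigma^*)}{F_Q(0,\sigma^*)}=\frac{\int\mathcal L(\gamma/\gamma_1)\,Q'(d\gamma)}{\int\mathcal L(\gamma/\gamma_1)\,Q(d\gamma)},\tag{5.6}$$

where

$$\mathcal L(\vartheta):=\mathsf E[\rho(\vartheta-T)\,\ell(S)],\qquad \rho(x):=g(\zeta_1-J^2x)\,g(\zeta_2-J^2x),\qquad \ell(S):=\prod_{i=1}^J\frac{g(\xi_i-S_i)}{\bar g(\xi_i)}.$$

Here $\mathsf E$, and $\mathsf P$ below, refer to the coefficients with the data held fixed. Under them the $b_{v,j}$ are independent. A pair with observations $(z,z')$ gives its coefficient the density

$$\pi(b)=\frac{g(z-b)\,g(z'-b)}{(g*g)(z-z')}.$$

**Step 4: the limit $N\to\infty$.** The logarithms of $g$ and $g*g$ are $L$-Lipschitz, so

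$$\pi(b)\le Ce^{2L(|z|+|z'|)}g(b)^2.\tag{5.7}$$

By (2.1) and dominated convergence, the even density $\mathbb E\pi(b)$ is asymptotic to a positive multiple of $g(b)^2$. It is therefore regularly varying with index $-2$, and lies in the domain of attraction of the Cauchy law (Feller, 1971, Section XVII.5).

Put $\eta:=J^{-5}$, and write $\hat\pi$ for the characteristic function of $\pi$. We can choose $s_N$, regularly varying with index one, such that

$$\{\mathbb E\hat\pi(x/s_N)\}^N\to e^{-\eta|x|/|\mathcal V|}\qquad\text{for all }x.$$

In particular, $N/s_N^2\to0$. Since $\int|b|g(b)^2\,db\le1/2$, inequality (5.7) gives

$$\mathbb E|1-\hat\pi(x/s_N)|^2=O(s_N^{-2})=o(1/N).$$

The characteristic function of $W_v$ under $\mathsf P$ is a product of $N$ independent copies of $\hat\pi(x/s_N)$. Its mean tends to $e^{-\eta|x|/|\mathcal V|}$. Its mean squared modulus is $\{|\mathbb E\hat\pi(x/s_N)|^2+o(1/N)\}^N$, so its variance tends to $0$.

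Consequently, the law of $(W_v)_{v\in\mathcal V}$ under $\mathsf P$ converges weakly, in probability, to that of independent Cauchy variables with scale $\eta/|\mathcal V|$. Both integrals in (5.6) are $\mathsf E$-expectations of bounded continuous functions of $(W_v)$, which depend only on the probes and tests. The ratio therefore converges in probability to the same expression computed with these Cauchy variables. We now let $\mathsf P$, $\mathsf E$ and $\mathcal L$ refer to this limit.

**Step 5: upper bound as $J\to\infty$.** A linear combination $\sum_vd_vW_v$ is Cauchy with scale at most $\eta\max_v|d_v|$. A Cauchy variable with scale $s$ exceeds $x$ in absolute value with probability at most $s/x$.

Put $\delta:=\kappa_0/(4L)$ and $\epsilon_0:=|\gamma_1|\delta/(4B)$. Consider $|\vartheta|\le\delta/(4B)$ and the following events, which cover the space:

$$E_1:=\{\max_i|S_i|\le\delta\},\qquad E_2:=\{\max_i|S_i|>\delta,\ B|T|\le\delta/2\},\qquad E_3:=\{B|T|>\delta/2\}.$$

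On $E_1$, we have $\ell(S)\le e^{\kappa_0J/4}\ell(0)$, and $J^{-1}\log\ell(0)\to-\kappa_0$ in probability. The contribution of $E_1$ to $\mathcal L(\vartheta)$ is thus $O_P(e^{-\kappa_0J/2})$.

On $E_2$, for some $i$, one of the sums

$$BT+S_i=\sum_v(B+v_i)W_v,\qquad BT-S_i=\sum_v(B-v_i)W_v$$

exceeds $\delta/2$ while the other is below $-\delta/2$. Both sums have nonnegative coefficients. By Harris's inequality, an increasing event and a decreasing event of independent variables are negatively correlated. Hence

$$\mathsf P(E_2)\le2J(4B\eta/\delta)^2=O(J^{-9}).$$

By (5.4), $\ell(S)$ has expectation at most one over the probes, for every fixed $S$. Markov's inequality shows that $E_2$ contributes $O_P(J^{-9})$.

On $E_3$, we have $|\vartheta-T|\ge\delta/(4B)$. Since

$$\rho(x)\le e^{L|\zeta_1|+L|\zeta_2|}/(4J^4x^2),$$

the factor $\rho(\vartheta-T)$ is $O_P(J^{-4})$ there. Also $\mathsf P(E_3)=O(J^{-5})$. By (5.4) again, $E_3$ contributes $O_P(J^{-9})$.

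These bounds are uniform in $\vartheta$, so the numerator of (5.6) is $O_P(J^{-9})$.

**Step 6: lower bound as $J\to\infty$.** Let $|\vartheta-1|\le1/J$. Let $E_v$ be the event that $|W_v-\vartheta|\le J^{-2}$ and

$$\max_{v'\ne v}|W_{v'}|<\tfrac12,\qquad |T-W_v|\le J^{-2},\qquad \max_i|S_i-v_iW_v|\le J^{-2}.$$

For large $J$, these events are disjoint. The three displayed conditions are independent of $W_v$, and they fail with probability $O(\eta+J^3\eta)=o(1)$. The Cauchy density of $W_v$ near $1$ then gives

$$\mathsf P(E_v)\ge c_1J^{-7}/|\mathcal V|,$$

where $c_1>0$, like $c_2$ below, does not depend on $J$ or $\vartheta$.

On $E_v$, we have $J^2|\vartheta-T|\le2$ and $\sum_i|S_i-v_i|\le2B+1$. Using the Lipschitz property and summing over $v$,

$$\mathcal L(\vartheta)\ge c_2J^{-7}g(\zeta_1)g(\zeta_2)\frac1{|\mathcal V|}\sum_v\ell(v)=c_2J^{-7}g(\zeta_1)g(\zeta_2)\prod_{i=1}^J\frac{(g*\nu_J)(\xi_i)}{\bar g(\xi_i)}.$$

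By (5.5), the logarithm of the last product has mean absolute value at most one. The set $\{|\gamma/\gamma_1-1|\le1/J\}$ has $Q$-mass of order $1/J$. The reciprocal of the denominator of (5.6) is therefore $O_P(J^8)$, and the limiting ratio is $O_P(1/J)$.

**Step 7: Result (a) and the choice of sequence.** A leverage is the variance of an OLS fitted value when $\sigma_0=1$. By the Gauss–Markov theorem, it is at most the variance of any linear unbiased estimator of the same location. Repeated rows therefore have leverage at most $1/2$, which covers all rows except the probes.

Estimate $\mu$ by the bulk mean $\hat\mu$, and $b_{v,j}$ by the pair mean minus $\hat\mu$. As $n\to\infty$, the variance of the resulting estimator of $\mu+S_i$ has a limit of at most $B^2|\mathcal V|N/(2s_N^2)$. This tends to $0$ as $N\to\infty$. In the same limits, the unbiased estimator

$$\{(\zeta_1+\zeta_2)/2-\hat\mu+J^2\hat T\}/u$$

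of the coefficient of $U$ has variance tending to $1/(2u^2)=O(J^{-4})$.

For each $J$, choose $N_J$ and then $n_J>n_{J-1}$ such that, for all $n\ge n_J$:

- $p_n\ge1+N_J|\mathcal V|$;
- all leverages are at most $1/2$, and the last variance is at most $u^{-2}$;
- $m_{Q'}/m_Q$ is within $1/J$ of the limiting ratio of Steps 5 and 6, with probability at least $1-1/J$.

Using the design $(J,N_J,n)$ for $n_J\le n<n_{J+1}$ proves the theorem. ∎

### 5.5 Proof of Theorem 3.1

Let $\varphi_d$ be the standard normal density on $\mathbb R^d$, and let $\mathbf V$ be a standard normal vector in $\mathrm{col}(X)$. Then

$$\frac{h(\mathbf z)}{\varphi_d(\mathbf z)}=\mathbb E\prod_{i=1}^n\frac f\varphi\big((A\mathbf z+\mathbf V)_i\big).$$

Products and integrals of log-convex functions are log-convex, the latter by Hölder's inequality. Hence $h/\varphi_d$ is log-convex, and it is even. The even log-convex function $f/\varphi$ is minimal at $0$, so we also have $h\ge c^n\varphi_d$.

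Split the integral in (5.1) as $M_Q=M_Q^++M_Q^-$, according to whether $\sigma\ge1$ or $\sigma<1$. Do the same for $M_0$.

*Proof of Result (a).* By rescaling, take $\underline\sigma=1$. Let $\phi_0$ be the $\mathcal N(0,\sigma_0^2I)$ density of $A^T\mathbf Y$, where $\sigma_0\le1$. For $\sigma\ge1$,

$$\frac{h(\mathbf z/\sigma)}{\phi_0(\mathbf z)}\propto\frac{h}{\varphi_d}(\mathbf z/\sigma)\,\exp\{\|\mathbf z\|^2(\sigma_0^{-2}-\sigma^{-2})/2\}$$

is even and log-convex in $\mathbf z$. Integrating over $\sigma$ shows that $\Psi:=\phi_0/M_0^+$ is even and log-concave.

Since $f$ is even and unimodal, the law of $\varepsilon$ is a mixture of uniform laws on centred boxes. By Anderson (1955), the integral of an even log-concave function over a centred box cannot increase when the box is translated. Thus, for all $\sigma$ and $\gamma$,

$$\mathbb E\,\Psi(\sigma A^T(\varepsilon+U\gamma))\le\mathbb E\,\Psi(\sigma A^T\varepsilon).$$

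Integrating against $Q(d\gamma)$ and against $\sigma^{a-1}d\sigma$ on $[1,\infty)$ gives

$$\mathbb E[M_Q^+/M_0^+]=\int\Psi M_Q^+\le\int\Psi M_0^+=\int\phi_0=1.\qquad∎$$

*Proof of Result (b).* Take $\sigma_0=1$. Put $d':=d-a>0$ and $t_0:=d-w\in[d',n]$. We have

$$\mathrm{BF}\le M_Q^+/M_0^++M_Q^-/M_0,\qquad\int M_Q^-(\mathbf z)\,d\mathbf z=\int_0^1\sigma^{a-1}d\sigma=\frac1a.$$

By homogeneity, BF depends only on $\mathbf z/\|\mathbf z\|$. It is thus independent of $\|\mathbf z\|^2\sim\chi^2_d$. Restricting the expectation to $\|\mathbf z\|^2\ge t_0$ and using Result (a),

$$\mathbb E[\mathrm{BF}]\;\mathbb P(\chi_d^2\ge t_0)\le1+\frac1a\sup_{\|\mathbf z\|^2\ge t_0}\frac{\varphi_d(\mathbf z)}{M_0(\mathbf z)}.\tag{5.8}$$

Insert $h\ge c^n\varphi_d$ in (5.1) and evaluate the gamma integral. With $t:=\|\mathbf z\|^2$,

$$\frac{\varphi_d(\mathbf z)}{M_0(\mathbf z)}\le c^{-n}\,\frac{2(t/2)^{d'/2}e^{-t/2}}{\Gamma(d'/2)}\le c^{-n}\sqrt{d'/\pi}\,\exp\Big\{-\frac12\int_{d'}^t\frac{s-d'}{s}\,ds\Big\},$$

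where we used $\Gamma(x)\ge\sqrt{2\pi/x}\,(x/e)^x$. For $t\ge t_0$, the integral is at least

$$(t_0-d')^2/(2n)=(a-w)^2/(2n).$$

Finally, $\mathbb P(\chi_d^2<d-w)\le e^{-w^2/(4d)}\le e^{-w^2/(4n)}$ (Laurent and Massart, 2000, Lemma 1). Substituting these bounds in (5.8) gives the result. ∎

*Proof of Result (c).* Choose $\epsilon\in(0,\alpha)$ such that $(\alpha-\epsilon)^2/4>\log(1/c)$, and take $w=\epsilon n$ in Result (b). ∎

### 5.6 Proof of Proposition 3.1

(i) Take $\beta_0=0$ and $\sigma_0=1$. For any $\sigma_1>0$, restrict (2.2) to small neighbourhoods of $(\beta,\sigma,\gamma)=(0,\sigma_1,\gamma_0/\sigma_1)$. The uniform law of large numbers gives, almost surely,

$$\liminf n^{-1}\log m_Q\ge\alpha\log\sigma_1+\Lambda(\sigma_1).\tag{5.9}$$

Apply Lemma 5.1 with $\mu_i=\mathbf u_i^T\gamma_0$ and with $K$ such that $-K<\Lambda(1)$. It gives

$$\limsup n^{-1}\log m_0\le\max\{-K,H(\beta_2,\sigma_2)\},$$

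where $(\beta_2,\sigma_2)$ maximises $H$ on $\mathcal C$. Since $U\gamma_0\ne X\beta_2$, inequality (5.2) gives $H(\beta_2,\sigma_2)<\alpha\log\sigma_2+\Lambda(\sigma_2)$. The claim follows from (5.9) with $\sigma_1=1$ and with $\sigma_1=\sigma_2$.

(ii) We use Results (a) and (d) of Theorem 2.1 of GDB. Consider a model with $P$ coefficients and a prior bounded by $C\max(1,1/\sigma)$. If $M\ge0$ is an integer and $k\ge n/2+P-1/2+M$, those results give

$$\frac{m(\mathbf y_n)\,\mathbb E[\sigma^M\mid\mathbf y_n]}{\prod_{\text{outliers}}f(y_i)}\to m(\mathbf y_k)\,\mathbb E[\sigma^M\mid\mathbf y_k].$$

The numerator equals $m_0(\mathbf y_n)$ when $P=p$, $M=a$ and the prior is $1/\sigma$. It equals $m_Q(\mathbf y_n)$ when $P=p+q$, $M=a-q$ and the prior on $(\beta,\mathbf b,\sigma)$ is $\pi_Q(\mathbf b/\sigma)/\sigma$, where $\mathbf b=\sigma\gamma$ and $\pi_Q$ is the density of $Q$. Taking the ratio proves the claim. ∎
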